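\documentclass[journal]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}

\begin{document}

\title{A Short State-Space Proof of the Product Form\\
of the Model Reduction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Leiter and Zelazo that the error of
an orthogonal projection-based reduction of a linear time-invariant system is
a product of three explicit systems. Subtracting the reduced state equation
from the full one and projecting the result produces the three realizations
directly, without inverting any matrix. One linear solve then gives their
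closed formula for the error transfer matrix, wherever the inverses in that
formula exist. Both steps of the factorization are familiar from the error
analysis of Galerkin methods; the observation made here is that together they
prove the theorem. The same argument gives a product form for oblique
projections and for linear time-varying systems with piecewise continuous
coefficients, provided the projection bases are constant.
\end{abstract}

\section{Introduction}\label{sec.intro}

Projection onto a subspace of the state space is the usual way to replace a
large linear system by a small one \cite{antoulas}. The resulting error is
defined as a difference of two systems, a form that says little about where
it comes from. Leiter and Zelazo showed that for an orthogonal projection it
is also a product of three systems, and they gave a closed formula for its
transfer matrix in terms of the discarded directions. This theorem was first
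stated, up to a sign convention, in \cite{lz-product}. It is Theorem~2 of
\cite{lz-interface}, where it underlies the $\Hinf$ analysis of
interface-preserving network reduction. The proof given there writes the
resolvent in block form, applies the partitioned-inverse formula, and then
extracts the factors from the off-diagonal blocks.

Several related descriptions of the error are known. That the state error
obeys the full dynamics, forced by the residual of the reduced solution, is
the basis of the a posteriori estimates of Haasdonk and Ohlberger
\cite{haasdonk}; see also \cite[Prop.~1]{kohler}, and \cite{panzer} for
two-factor forms of the error in Krylov reduction. That the error inside the
retained subspace obeys the reduced dynamics, forced by the error outside it,
is used by Rathinam and Petzold \cite{rathinam}; see also \cite{homescu}. The
corresponding two-factor cascade is applied to network clustering by Ishizaki
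\emph{et al.} \cite{ishizaki}. In the frequency domain, the error has been
expressed through a pair of skew projectors \cite[Sec.~3.1]{beattie} and
through primal and dual residuals \cite{feng}. For symmetric
positive-definite matrices, the identity behind the closed formula is
Khatri's lemma \cite{khatri}.

In this note we prove the theorem by chaining the first two of these ideas,
the residual equation and the splitting of the error. Neither is new, and
each is derived below in one line. Once the residual and the error are
written in the coordinates of the projection, their equations are the three
realizations in the theorem, so no factor has to be computed and then
recognized.

The note makes two contributions. (i)~We prove both assertions of
\cite[Thm.~2]{lz-interface} from the state equations alone, with no stability
or minimality assumption. The proof of the product form uses no inverse, Schur
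complement, frequency-dependent projector, or dual system. (ii)~We show that
the same lines apply to constant oblique projections and, as far as the
product form is concerned, to piecewise continuous time-varying coefficients.

Section~\ref{sec.problem} fixes the setting. Section~\ref{sec.structure}
contains the theorem, its proof, and a comparison with earlier arguments.
Section~\ref{sec.consequences} recovers the $\Hinf$ consequences and states
the extension, and Section~\ref{sec.conclusion} closes the note.

\paragraph*{Notations}
The tuple $(A,B,C,D)$ stands for the system $\dot x=Ax+Bu$, $y=Cx+Du$, with
real matrices and piecewise continuous inputs. Two systems are equal if they
have the same input--output map from zero initial state, and
$\Sigma_2\Sigma_1$ is the series connection in which $\Sigma_1$ feeds
$\Sigma_2$. A hat marks the Laplace transform of a signal or the transfer
function matrix (TFM) of a time-invariant system. We write $\|M\|_2$ for the
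spectral norm and $|M|$ for the entrywise modulus, and
$\|\Sigma\|_\infty=\sup_{\omega\in\R}\|\hat\Sigma(j\omega)\|_2$ for a stable
system.

\section{Model Reduction by Projection}\label{sec.problem}

This section recalls the objects of \cite{lz-interface} in the notation used
there. Let $\Sigma:=(A,B,C,D)$ be time invariant, with state $x\in\R^n$. For
$1\le r<n$, let $P\in\R^{n\times r}$ have orthonormal columns, and let
$Q\in\R^{n\times(n-r)}$ be any matrix with $Q^TP=0$ and $Q^TQ=I_{n-r}$. Then
$[\,P\ \ Q\,]$ is orthogonal, so
\begin{equation}
PP^T+QQ^T=I_n. \label{eq:split}
\end{equation}
Set $A_{PP}:=P^TAP$, $A_{PQ}:=P^TAQ$, and $A_{QP}:=Q^TAP$.

\begin{definition}[PROM and error system]
The orthogonal \emph{projection-based reduced-order model} (PROM) of $\Sigma$
is
\begin{equation*}
\Sigma_r(P):=(A_{PP},P^TB,CP,D),
\end{equation*}
with state $x_r$ and output $y_r$. Its \emph{error system}
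$\Sigma_e:=\Sigma-\Sigma_r(P)$ maps $u$ to $y-y_r$.
\end{definition}

\section{Structure of the PROM Error}\label{sec.structure}

We first prove the theorem, and then set the proof beside the
frequency-domain arguments.

\subsection{The Product Form}

\begin{thm}[Leiter and Zelazo \cite{lz-product,lz-interface}]\label{thm:main}
The error system of every orthogonal PROM satisfies
\begin{equation}
\Sigma_e=\Theta\,\Delta\,\Gamma, \label{eq:product}
\end{equation}
where
\begin{align*}
\Gamma&:=(A_{PP},\,P^TB,\,A_{QP},\,Q^TB),\\
\Delta&:=(A,\,Q,\,Q^T,\,0),\\
\Theta&:=(A_{PP},\,A_{PQ},\,CP,\,CQ).
\end{align*}
Moreover, at every $s\in\mathbb C$ for which $\Phi:=sI_n-A$ and
$Q^T\Phi^{-1}Q$ are invertible,
\begin{equation}
\hat\Sigma_e=C\Phi^{-1}Q\,(Q^T\Phi^{-1}Q)^{-1}Q^T\Phi^{-1}B.
\label{eq:closed}
\end{equation}
\end{thm}

\begin{proof}
Drive $\Sigma$ and $\Sigma_r(P)$ from rest with the same input $u$, and let
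$e:=x-Px_r$. The $P$- and $Q$-coordinates of the vector $APx_r+Bu$ are
\begin{equation}
\dot x_r=A_{PP}x_r+P^TBu,\quad w:=A_{QP}x_r+Q^TBu. \label{eq:G}
\end{equation}
Thus $P\dot x_r+Qw=APx_r+Bu$ by \eqref{eq:split}. Subtracting this from
$\dot x=Ax+Bu$ gives
\begin{equation}
\dot e=Ae+Qw,\qquad z:=Q^Te. \label{eq:D}
\end{equation}
Write $e=P\xi+Qz$ with $\xi:=P^Te$. Multiplying the state equation in
\eqref{eq:D} by $P^T$, and using $y-y_r=Ce$, gives
\begin{equation}
\dot\xi=A_{PP}\xi+A_{PQ}z,\quad y-y_r=CP\xi+CQz. \label{eq:T}
\end{equation}
Lines \eqref{eq:G}, \eqref{eq:D}, and \eqref{eq:T} are the systems
$\Gamma:u\mapsto w$, $\Delta:w\mapsto z$, and $\Theta:z\mapsto y-y_r$, each
started from rest. This proves \eqref{eq:product}.

For bounded $u$ and large $\operatorname{Re}s$ we have
$\hat x=\Phi^{-1}B\hat u$ and, by \eqref{eq:D}, $\hat e=\Phi^{-1}Q\hat w$. The
equality $Q^Te=Q^Tx$ therefore reads
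\begin{equation*}
(Q^T\Phi^{-1}Q)\,\hat w=Q^T\Phi^{-1}B\,\hat u .
\end{equation*}
The matrix on the left is invertible for large $s$, since
$s\,Q^T\Phi^{-1}Q\to I_{n-r}$. Solving for $\hat w$ and substituting in
$\hat y-\hat y_r=C\Phi^{-1}Q\hat w$ gives \eqref{eq:closed} for large
$\operatorname{Re}s$. Both sides are rational in $s$, so the identity persists
wherever the two inverses exist.
\end{proof}

\begin{remark}[The signals in the cascade]
The proof identifies what passes between the factors. The vector $Qw$ is the
residual left when $Px_r$ is inserted in the full state equation, and
$z=Q^Tx$ is the discarded part of the true state. The states of $\Gamma$,
$\Delta$, and $\Theta$ are the reduced state, the state error, and the
retained coordinates of the state error.
\end{remark}

\begin{example}
Let $A=\left[\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right]$,
$P=B=C^T=[1\ 0]^T$, $Q=[0\ 1]^T$, and $D=0$, and put
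$\chi:=(s-a)(s-d)-bc$. Then \eqref{eq:product} and \eqref{eq:closed} are the
two equalities
\begin{align*}
\frac{s-d}{\chi}-\frac1{s-a}
&=\frac{b}{s-a}\cdot\frac{s-a}{\chi}\cdot\frac{c}{s-a}\\
&=\frac b\chi\Big(\frac{s-a}{\chi}\Big)^{-1}\frac c\chi .
\end{align*}
\end{example}

\subsection{Comparison with Earlier Arguments}

The proof in \cite[Appendix]{lz-interface} runs in the opposite order. It
obtains \eqref{eq:closed} from the partitioned inverse of
$[\,P\ \ Q\,]^T\Phi[\,P\ \ Q\,]$ and a Schur complement. It then defines the
outer factors by dividing by $\hat\Delta$, and uses two more block identities
to show that these quotients have the stated realizations of order $r$.

A shorter route than that one can be assembled from
\cite[Sec.~3.1]{beattie}. With $R:=P(sI_r-A_{PP})^{-1}P^T$, the identity given
there specializes to
\begin{equation*}
\hat\Sigma_e=C(I-R\Phi)\,\Phi^{-1}(I-\Phi R)B,
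\end{equation*}
whose outer factors are dual and primal residuals in the sense of \cite{feng}.
To reach \eqref{eq:product} in this way, one establishes the identity from
$R\Phi R=R$, checks that $(I-R\Phi)P=0$ and $P^T(I-\Phi R)=0$, inserts $QQ^T$
on each side of $\Phi^{-1}$, and expands each outer factor to find its
realization. Formula \eqref{eq:closed} still requires the elimination of $R$.

Both routes manipulate the full and the reduced resolvent, and both make one
calculation on the input side and another on the output side. In
\eqref{eq:G}--\eqref{eq:T} the product form costs one subtraction and one
multiplication by $P^T$. The only matrices inverted in the whole proof are the
two that appear in the statement of \eqref{eq:closed}.

\section{Consequences and an Extension}\label{sec.consequences}

Nothing in this section is needed for Theorem~\ref{thm:main}. We first
recover the two $\Hinf$ statements that \cite{lz-interface} draws from the
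product form, and then relax the assumptions on the projection and the system.

\subsection{The $\Hinf$ Error}

To evaluate \eqref{eq:closed} at a given frequency, one must know when its
middle inverse exists. The answer is a standard fact about complementary
blocks of a matrix and its inverse, which we prove for completeness.

\begin{prop}[Domain of the closed formula]\label{prop:domain}
Suppose $\Phi=sI_n-A$ is invertible. Then $Q^T\Phi^{-1}Q$ is invertible if and
only if $P^T\Phi P=sI_r-A_{PP}$ is.
\end{prop}
\begin{proof}
Since $\ker P^T=\operatorname{im}Q$ and $\ker Q^T=\operatorname{im}P$, each of
the two matrices is singular exactly when $\Phi Pp=Qq$ for some nonzero complex
vectors $p$ and $q$.
\end{proof}

In particular, \eqref{eq:closed} holds at every $s$ that is an eigenvalue of
neither $A$ nor $A_{PP}$. Following Rantzer \cite{rantzer}, call a stable
system $G$ \emph{positively dominated} if $|\hat G(j\omega)|\le\hat G(0)$
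entrywise for all $\omega\in\R$.

\begin{cor}[{Product bound and dc error
\cite[Cor.~1, Thm.~3]{lz-interface}}]\label{cor:hinf}
If $A$ and $A_{PP}$ are Hurwitz, then
\begin{equation*}
\|\Sigma_e\|_\infty\le\|\Theta\|_\infty\|\Delta\|_\infty\|\Gamma\|_\infty .
\end{equation*}
If, in addition, the three factors are positively dominated, then so is
$\Sigma_e$, and
\begin{align*}
\|\Sigma_e\|_\infty&=\|\hat\Sigma_e(0)\|_2\\
&=\|CA^{-1}Q(Q^TA^{-1}Q)^{-1}Q^TA^{-1}B\|_2 .
\end{align*}
\end{cor}
\begin{proof}
Each factor has state matrix $A$ or $A_{PP}$ and is therefore stable, so the
bound follows by taking norms in \eqref{eq:product}. Under positive dominance,
\eqref{eq:product} gives
$|\hat\Sigma_e(j\omega)|\le\hat\Theta(0)\hat\Delta(0)\hat\Gamma(0)
=\hat\Sigma_e(0)$ entrywise. Hence
$\|\hat\Sigma_e(j\omega)v\|_2\le\|\hat\Sigma_e(0)|v|\|_2$ for every complex
vector $v$, and the norm is attained at $\omega=0$. By
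Proposition~\ref{prop:domain}, \eqref{eq:closed} applies at $s=0$, where
$\Phi=-A$; the resulting overall sign does not affect the norm.
\end{proof}

\subsection{Oblique Projections and Time-Varying Systems}

The product form is one of the reasons given in \cite{lz-interface} for
working with orthogonal projections. The proof above, however, uses
orthogonality only to split a vector into two sets of coordinates, and its
first half never uses time invariance.

Let $V,W\in\R^{n\times r}$ be constant, with $W^TV=I_r$, and let the columns of
$V_c$ be a basis of $\ker W^T$. Then $[\,V\ \ V_c\,]$ is invertible, and the
first $r$ rows of its inverse form $W^T$, because
$W^T[\,V\ \ V_c\,]=[\,I_r\ \ 0\,]$. Denote the remaining rows by $W_c^T$, so
that
\begin{equation}
\begin{gathered}
VW^T+V_cW_c^T=I_n,\qquad W_c^TV_c=I_{n-r},\\
W^TV_c=0,\qquad W_c^TV=0 .
\end{gathered}\label{eq:oblique}
\end{equation}

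\begin{thm}[Petrov--Galerkin product form]\label{thm:oblique}
Let $A,B,C,D$ be piecewise continuous functions of $t\ge0$, let $V,W,V_c,W_c$
be constant matrices as above, and let $\Sigma_r:=(W^TAV,W^TB,CV,D)$. Then
$\Sigma-\Sigma_r=\Theta\Delta\Gamma$, where now
\begin{align*}
\Gamma&:=(W^TAV,\,W^TB,\,W_c^TAV,\,W_c^TB),\\
\Delta&:=(A,\,V_c,\,W_c^T,\,0),\\
\Theta&:=(W^TAV,\,W^TAV_c,\,CV,\,CV_c).
\end{align*}
If $A,B,C,D$ are constant, then wherever the inverses exist,
\begin{equation*}
\hat\Sigma-\hat\Sigma_r
=C\Phi^{-1}V_c\,(W_c^T\Phi^{-1}V_c)^{-1}W_c^T\Phi^{-1}B .
\end{equation*}
\end{thm}

The argument repeats that of Theorem~\ref{thm:main} and is written out in the
Appendix.

\section{Conclusions}\label{sec.conclusion}

The three factors of Leiter and Zelazo are the equations of the reduced state,
of the state error, and of the retained coordinates of that error. Writing
these equations in order proves the product form, and eliminating the residual
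gives the closed formula wherever its inverses exist. Because the
factorization needs only a fixed splitting of the state space, it also holds
for constant oblique projections of linear systems with piecewise continuous
coefficients.

\appendices
\section{Proof of Theorem~\ref{thm:oblique}}

\begin{proof}
\emph{Factorization.} Drive both systems from rest with the input $u$, and set
\begin{gather*}
e:=x-Vx_r,\qquad w:=W_c^T(AVx_r+Bu),\\
\xi:=W^Te,\qquad z:=W_c^Te .
\end{gather*}
Since $\dot x_r=W^T(AVx_r+Bu)$, the map $u\mapsto w$ is $\Gamma$, and
\eqref{eq:oblique} gives $V\dot x_r+V_cw=AVx_r+Bu$. As $V$ is constant,
subtracting this from $\dot x=Ax+Bu$ gives $\dot e=Ae+V_cw$, so $w\mapsto z$ is
$\Delta$. Multiplying by the constant matrix $W^T$ and using $e=V\xi+V_cz$
gives
\begin{equation*}
\dot\xi=W^TAV\xi+W^TAV_cz,\quad y-y_r=CV\xi+CV_cz,
\end{equation*}
so $z\mapsto y-y_r$ is $\Theta$. The states $x_r$, $e$, and $\xi$ all vanish at
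$t=0$.

\emph{Error transfer matrix.} Let the coefficients be constant, $u$ bounded,
and $\operatorname{Re}s$ large. Then $\hat e=\Phi^{-1}V_c\hat w$, and
$W_c^Te=W_c^Tx$ becomes
$(W_c^T\Phi^{-1}V_c)\hat w=W_c^T\Phi^{-1}B\hat u$. Since
$s\,W_c^T\Phi^{-1}V_c\to I_{n-r}$, we may solve for $\hat w$ and substitute in
$\hat y-\hat y_r=C\Phi^{-1}V_c\hat w$. The resulting identity is rational in
$s$, and so holds wherever the inverses exist.
\end{proof}

\end{document}
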